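# Time-restricted influence maximization with subadditive responses: an O(T²)-approximation under repeated activation and Ω(T) hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation guarantee for the continuously activated and time-restricted independent cascade (CT-IC) model rests on submodularity. We study what remains when submodularity is lost. In our extension of CT-IC, every inactive node makes a fresh adoption decision at each time step up to a deadline $T$. The probability of adoption is a nondecreasing *response* $F$ of the total integer weight of the influences that have reached the node. Responses are given as tables.

We prove that if all responses are subadditive, meaning $F(a+b)\le F(a)+F(b)$, then a randomized polynomial-time algorithm finds seeds whose expected spread is within a factor $25T^2$ of the optimum. The network is an arbitrary directed graph, and the factor does not depend on its size, the budget or the responses. We then show that a polynomial dependence on $T$ is necessary: for each fixed $T\ge18$, the same problem is NP-hard to approximate within $T/6$. Finally, any one response that is not subadditive, used together with capped linear responses, makes the problem NP-hard to approximate within $2^{\Omega(T)}$. The three results also hold for the general linear threshold model on acyclic networks of depth $T$.

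*Keywords:* Influence maximization; Time restriction; Repeated activation; Subadditivity; Hardness of approximation

## 1. Introduction

A viral marketing campaign gives a product to $k$ people, the *seeds*, and relies on word of mouth to reach others. Influence maximization asks for the seeds with the largest *influence spread*, the expected number of adopters. Kempe et al. [1] showed that the spread is monotone and submodular in the independent cascade and linear threshold models. A greedy algorithm therefore obtains essentially a $1-1/e$ fraction of the optimum.

Kim, Lee and Yu [2] added two features of real campaigns. An adopter keeps influencing her contacts, and only adoptions made by a deadline $T$ count. Their CT-IC model retains submodularity because each contact acts on a person independently of all the others. An actual response to several contacts need not have diminishing returns. It may level off and then rise again.

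The known results on such responses are discouraging. Arbitrarily small violations of submodularity can make influence maximization hard to approximate within a power of the network size [3,4]. One can replace each response by a nearby concave function, but the error can compound at every step of the cascade. This raises a question specific to time-restricted diffusion: for which responses must the loss grow exponentially with the deadline?

We answer this question for an extension of CT-IC in which a node responds at every step to the total weight of the influences that have reached it. For classes of responses that include the capped linear ones, the dividing line is subadditivity.

| Responses | Approximation factor |
|---|---|
| All subadditive responses | $25T^2$ is achievable (Theorem 1) |
| All subadditive responses | $T/6$ is NP-hard for $T\ge18$ (Theorem 2) |
| Capped linear responses and any one non-subadditive response | $2^{\Omega(T)}$ is NP-hard (Theorem 3) |

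Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the subadditive class has an intermediate complexity. It admits no constant factor, but its best factor is $T^{\Theta(1)}$. For a deadline logarithmic in the network size, the guarantee is polylogarithmic on the subadditive side, while the other side is polynomially hard.

The greedy algorithm fails on the subadditive class even for $T=1$. Our algorithm instead assigns each candidate seed a *credit*. This is the spread of a cascade whose activation probabilities are discounted wherever the cascade of the other seeds is present. We prove that the credits of an optimal seed set account for its spread, up to $O(T^2)$ times the current spread. We also prove that the credits of the current seeds exceed their spread by at most a factor $e$.

The second inequality is the main step, because it fails at individual nodes. We treat the excess activations as new cascades and show that many copies of them fit inside one true cascade. The inequality can then be applied inductively to its own error term.

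Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the two credit inequalities. Section 5 gives the algorithm, Section 6 proves the hardness results, and Section 7 concludes.

## 2. Related work

**Time-restricted diffusion.** Chen et al. [5] and Kim et al. [2] proved submodularity for models with deadlines and random delays. We use the observation of [2] that all repeated trials on an edge can be drawn in advance and summarized by one delay.

**Submodular and non-submodular responses.** Mossel and Roch [6] proved that local submodularity implies submodularity of the final spread in the general threshold model. In the general linear threshold model [7], each node compares the weight of its active in-neighbors with a random threshold, and concave threshold distribution functions give a submodular spread.

Schoenebeck and Tao [3] proved polynomial hardness for every fixed function with $F(2)>2F(1)$ whose increments are nonincreasing from the second onward. Li et al. [4] proved polynomial hardness for almost submodular functions. Their algorithmic guarantee decays exponentially with the number of non-submodular nodes. The sandwich method [8] gives guarantees that depend on the instance. For the full subadditive class, we know of no earlier guarantee that depends only on $T$ and is subexponential, and of no earlier hardness factor that grows with $T$.

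**Techniques.** Dividing an objective among players so that equilibria are nearly optimal goes back to Vetta [9]. Its extension to no-regret play is the smoothness argument of Roughgarden [10]. Section 5 follows this scheme with multiplicative weights [11]; the credits and their two inequalities are our contribution. Using opposite ends of one uniform variable for two cascades resembles the antisense coupling of [6]. Theorem 3 follows the amplification idea of [3,4]. Theorem 2 needs a different construction, since subadditive responses cannot simulate an AND gate.

## 3. CT-IC model with responses

### 3.1. Motivation

Suppose that a friend's post about a product has caught your attention. It remains visible, and you reconsider the purchase each day in light of all such posts. Perhaps one post gives a 2% chance of buying, the next few add nothing, and ten raise the chance to 4%. This response is not concave. It is subadditive, since two groups of friends together are never more persuasive than the sum of their separate effects.

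### 3.2. Model definition

A *response* is a nondecreasing rational-valued function $F:\mathbb N_0\to[0,1]$ with $F(0)=0$. It is *subadditive* if $F(a+b)\le F(a)+F(b)$ for all $a,b$. The *capped linear* responses are $\min\{1,cy\}$ for rational $c>0$. The case $c=1$ is called the *OR response*.

An instance consists of a directed graph $G=(V,E)$ with $n$ nodes, a budget $1\le k\le n$ and a deadline $T\ge1$. Each edge has a positive integer weight $w(u,v)$ and trial probabilities $pp_0(u,v),\dots,pp_{T-1}(u,v)$. As in [2], the trials define independent delays with

$$\Pr[h(u,v)=d]=pp_{d-1}(u,v)\prod_{i=0}^{d-2}\bigl(1-pp_i(u,v)\bigr),\qquad 1\le d\le T,$$

and $h(u,v)=\infty$ with the remaining probability. Each node $v$ has a response $F_{v,t}$ for each $t=1,\dots,T$.

Seeds have activation time $\tau_v=0$. At time $t=1,\dots,T$, each inactive node $v$ independently becomes active with probability

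$$F_{v,t}\Bigl(\sum_{u:\ \tau_u+h(u,v)\le t}w(u,v)\Bigr).$$

Active nodes stay active. Let $\sigma(S,T)$ be the expected number of active nodes at time $T$ for seed set $S$, and let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S,T)$.

Each response is given as a table up to the total in-weight $W_v$ of its node. Replacing $F(y)$ by $F(\min\{y,W_v\})$ preserves both the process and subadditivity, so we take responses to be constant beyond their tables. We assume that rational probabilities can be sampled exactly.

With OR responses everywhere, the model is exactly CT-IC. It also contains the general linear threshold model on an acyclic graph of *depth* at most $T$, where depth is the length of a longest path. In that model, node $v$ draws one independent positive threshold with distribution function $F_v$. It becomes active when its active in-weight reaches the threshold. To represent it, set all delays to 1. Let $F_{v,t}=F_v$ when $t$ is the length of a longest path ending at $v$, and let $F_{v,t}=0$ otherwise.

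### 3.3. Properties of the model

A *layered network* has layers $0,\dots,D$. Each vertex $v$ outside layer 0 has a response $F_v$ and nonnegative integer weights from vertices in earlier layers. The *load* $a_v(P)$ is the total weight into $v$ from a set $P$.

Let $P$ be a subset of layers $0,\dots,j$. Its *true cascade* processes layers $j+1,\dots,D$ in order. Each vertex $v$ independently joins the current set with probability $F_v$ of its load from that set. Write $\sigma_j(P)$ for the expected number of layer-$D$ vertices in the final set.

**Lemma 1.** *For fixed delays $h$, there is a layered network with $D=2T$, with layer 0 equal to $V$ and $n$ vertices in each layer, in which $\sigma_0(S)$ is the spread of $S$ conditional on $h$. It uses only the given responses and the OR response.*

**Proof.** Identify $v$ with $(v,0)$. Layer $2t-1$ contains a trial vertex $[v,t]$ with response $F_{v,t}$. It receives weight $w(u,v)$ from $(u,t-h(u,v))$ whenever $h(u,v)\le t$. Layer $2t$ contains a vertex $(v,t)$ with the OR response and unit weights from $(v,t-1)$ and $[v,t]$. Use the same trials in both processes. By induction, $(v,t)$ joins exactly when $v$ is active by time $t$. □

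We repeatedly use the following *covering rule*. Suppose that $q\le q_1+\dots+q_r$, with all these numbers in $[0,1]$. Then an event of probability $q$ can be covered by events of probabilities $q_1,\dots,q_r$. To see this, lay arcs of these lengths end to end on a circle of circumference 1. If $q_1+q_2\le1$, the first two arcs are disjoint.

**Lemma 2.** *In a layered network with subadditive responses, $\sigma_j$ is monotone and $\sigma_j(P\cup Q)\le\sigma_j(P)+\sigma_j(Q)$.*

**Proof.** Monotonicity follows by using the same uniform variable at each vertex in both cascades. For subadditivity, use backward induction on $j$, the case $j=D$ being clear. At a vertex $v$ of layer $j+1$,

$$F_v(a_v(P\cup Q))\le F_v(a_v(P))+F_v(a_v(Q)).$$

Apply the covering rule independently at these vertices. It couples the sets added in this layer so that $N_{P\cup Q}\subseteq N_P\cup N_Q$. Now apply monotonicity and the induction hypothesis to $P\cup N_P$ and $Q\cup N_Q$. □

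Subadditivity is not enough for the greedy algorithm.

**Lemma 3.** *For every even $k$, there is an instance with $T=1$ and subadditive responses on which the greedy algorithm loses a factor of at least $k/3$.*

**Proof.** Use unit weights and delays. Join each of $k$ sources to each of $k^3$ targets, whose response is $\min\{1,(2/k)\lceil y/2\rceil\}$. Add $k$ decoys, each with one private OR follower. Greedy first takes a source. A second source would then gain 1, whereas a decoy gains 2. Greedy therefore ends with spread less than $2k^2+2k$, while $\mathrm{OPT}\ge k^3$. □

## 4. Bounding influence spread by credits

Throughout this section, fix a layered network with subadditive responses and an integer $K\ge1$.

### 4.1. Priced cascades

For a vertex with response $F$ and integers $b,x\ge0$, define

$$\rho(x)=\min\Bigl\{\frac{F(y)}y:\ 1\le y\le\max\{1,(K+1)x\}\Bigr\},$$

$$g(b;x)=\min_{0\le c\le b}\{F(c)+\rho(x)(b-c)\},\qquad p(b;x)=\min\{g(b;x),\,1-F(x)\}.$$

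The variables $y$ and $c$ are integers. Here $b$ is the load of a candidate's cascade, $x$ is the load of a competing cascade, and $\rho(x)$ is a price per unit of load. Taking $c=b$ and $c=0$ gives

$$p(b;x)\le F(b),\qquad p(b;x)\le\rho(x)\,b.\tag{1}$$

**Lemma 4.** *The function $p(b;x)$ is nondecreasing and subadditive in $b$, and nonincreasing in $x$. Moreover,*

$$F(x+b)\le F(x)+p(b;x)+(K+1)F(x).\tag{2}$$

**Proof.** If $c$ attains the minimum for $g(b+1;x)$, then $\min\{c,b\}$ gives no larger a value for $g(b;x)$. If $c,c'$ attain the minima for $b,b'$, then $c+c'$ shows that $g(b+b';x)\le g(b;x)+g(b';x)$. Truncation at a nonnegative constant preserves both properties. Both $\rho(x)$ and $1-F(x)$ are nonincreasing in $x$, so $p$ is too.

Let $y^*$ attain $\rho(x)$, and write any $y\ge0$ as $qy^*+r$ with $0\le r<y^*$. Then $r\le(K+1)x$, so

$$F(y)\le qF(y^*)+F(r)\le\rho(x)y+(K+1)F(x).$$

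Take $y=b-c$, where $c$ attains $g(b;x)$. This gives $F(b)\le F(c)+F(b-c)\le g(b;x)+(K+1)F(x)$. Inequality (2) follows from $F(x+b)\le\min\{1,F(x)+F(b)\}$. □

Let $P$ and $A$ be subsets of layers $0,\dots,j$. The *priced cascade of $P$ against $A$* extends both sets layer by layer. Each later vertex $v$ draws an independent uniform $\theta_v\in(0,1]$. With $b=a_v(P)$ and $x=a_v(A)$ computed from the current sets,

- $v$ joins $A$ if $\theta_v>1-F_v(x)$;
- $v$ joins $P$ if $\theta_v\le p_v(b;x)$.

The two events are disjoint, and $A$ follows its true cascade. The *credit* $u_j(P;A)$ is the expected number of layer-$D$ vertices in the final set $P$.

**Lemma 5.** *The credit $u_j(P;A)$ is nondecreasing and subadditive in $P$, and nonincreasing in $A$.*

**Proof.** By Lemma 4 and induction over layers, both monotonicity statements hold for every fixed $\theta$.

For subadditivity, condition on the whole cascade of $A$. This fixes every load $x_v$ and restricts each $\theta_v$ to an interval, while preserving independence. A vertex that joined $A$ cannot join $P$. Any other later vertex joins $P$ with probability $p_v(b;x_v)/(1-F_v(x_v))$, which is a subadditive response in $b$. Apply Lemma 2 and average. □

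### 4.2. Credits against an arbitrary set

The first inequality limits what is lost by pricing.

**Lemma 6.** *For all subsets $P,A$ of layers $0,\dots,j$,*

$$\sigma_j(P\cup A)\le u_j(P;A)+c_j\,\sigma_j(A),\qquad c_j=1+(K+1)(D-j).$$

**Proof.** Use backward induction on $j$. The case $j=D$ is clear.

Let $N$ be the set added in layer $j+1$ by the true cascade of $P\cup A$. Since $a_v(P\cup A)\le a_v(P)+a_v(A)$, inequality (2) and the covering rule give a coupling with

$$N\subseteq N_A\cup N_P\cup C_1\cup\dots\cup C_{K+1}.$$

Here $(N_P,N_A)$ has the law of one step of the priced cascade, and each $C_i$ has the law of $N_A$. By Lemma 2,

$$\sigma_j(P\cup A)\le\mathbb E\,\sigma_{j+1}(P\cup N_P\cup A\cup N_A)+\sum_{i=1}^{K+1}\mathbb E\,\sigma_{j+1}(C_i).$$

By induction, the first term is at most $u_j(P;A)+c_{j+1}\sigma_j(A)$. Each term of the sum is at most $\mathbb E\,\sigma_{j+1}(A\cup N_A)=\sigma_j(A)$. □

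### 4.3. Credits within a partition

We next price each part of a set against the remaining parts. A part that supplies nearly all the load at a vertex may keep its full activation probability, while the other parts also receive positive probabilities. The total can then exceed the true probability. Even a small excess is not obviously harmless, since later responses may jump sharply. The next lemma bounds its total effect.

**Lemma 7.** *Let $P_1,\dots,P_m$ be disjoint subsets of layers $0,\dots,j$, with union $P$. Then*

$$\sum_{i=1}^m u_j(P_i;P\setminus P_i)\le\Bigl(1+\frac4K\Bigr)^{D-j}\sigma_j(P).$$

**Proof.** Use backward induction on $j$, simultaneously for all finite disjoint families. Equality holds for $j=D$. For $j<D$, put $\beta=(1+4/K)^{D-j-1}$.

*Step 1: dominant parts.* At a vertex $v$ of layer $j+1$, write

$$F=F_v,\quad b_i=a_v(P_i),\quad z=\sum_i b_i,\quad x_i=z-b_i,\quad p_i=p_v(b_i;x_i).$$

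Say that $i$ *dominates* $v$ if $b_i>Kx_i$. At most one index does so. Let $\mu=\min_{1\le y\le z}F(y)/y$, with $\mu=0$ if $z=0$. Then

$$\mu y\le F(y)\qquad(0\le y\le z).\tag{3}$$

If $i$ does not dominate $v$, then $z\le(K+1)x_i$. For $z>0$ this implies $\rho(x_i)\le\mu$. By (1), whether or not $z=0$,

$$p_i\le\mu b_i\qquad\text{if $i$ does not dominate $v$}.\tag{4}$$

Let $Y_i$ be the set of vertices of layer $j+1$ dominated by $i$, and let $Y_0$ be the set of undominated ones. For $J\subseteq[m]=\{1,\dots,m\}$, put $Y_J=\bigcup_{i\in J}Y_i$.

Let $(N_i,M_i)$ be the sets added in one step of the priced cascade of $P_i$ against $P\setminus P_i$. Independently across vertices, $v$ belongs to $N_i$ with probability $p_i$ and to $M_i$ with probability $F(x_i)$, never to both. Define

$$\Phi_i(B,Y)=\mathbb E\,u_{j+1}\bigl(B\cup(N_i\cap Y);\ (P\setminus P_i)\cup M_i\bigr).$$

Subadditivity of credits gives

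$$u_j(P_i;P\setminus P_i)\le\Phi_i(P_i,Y_0\cup Y_i)+\Phi_i(\varnothing,Y_{[m]\setminus\{i\}}).\tag{5}$$

We call these the main term and the excess term.

*Step 2: the main terms.* At each vertex, let $q_i=p_i$ if the vertex lies in $Y_0\cup Y_i$, and let $q_i=0$ otherwise. We claim that

$$\sum_l q_l\le F(z),\qquad\sum_{l\ne i}q_l\le F(x_i)\quad\text{for every }i.\tag{6}$$

At an undominated vertex, both bounds follow from (3) and (4). At a vertex dominated by $d$, only $q_d$ can be nonzero. There $q_d\le F(b_d)$, and $b_d\le x_i$ for all $i\ne d$. This proves (6).

Form disjoint random sets $Q_1,\dots,Q_m$ by assigning each vertex, independently of the others, to $Q_i$ with probability $q_i$. Let $Q$ be their union.

Fix $i$. We have $q_i+F(x_i)\le1$. Together with (6), this lets us enlarge $Q\setminus Q_i$, independently at each vertex, to a set $M$ that avoids $Q_i$ and contains the vertex with probability exactly $F(x_i)$. The pair $(Q_i,M)$ then has the law of $(N_i\cap(Y_0\cup Y_i),M_i)$. Since credit is nonincreasing in its second argument,

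$$\Phi_i(P_i,Y_0\cup Y_i)\le\mathbb E\,u_{j+1}\bigl(P_i\cup Q_i;\ (P\cup Q)\setminus(P_i\cup Q_i)\bigr).$$

Sum over $i$ and apply the induction hypothesis:

$$\sum_i\Phi_i(P_i,Y_0\cup Y_i)\le\beta\,\mathbb E\,\sigma_{j+1}(P\cup Q)\le\beta\,\sigma_j(P).\tag{7}$$

The last inequality holds because vertices enter $Q$ independently, each with probability at most $F(z)$.

*Step 3: packing $K$ copies of the excess.* Fix $J\subseteq[m]$. At a vertex dominated by some $d\in J$, inequalities (3) and (4) give

$$K\sum_{i\notin J}p_i\le K\mu x_d\le\mu b_d\le F(b_d).\tag{8}$$

The right side is at most $F(z)$, and it is at most $F(x_i)$ for every $i\notin J$.

We can therefore form disjoint random sets $Q_{i,c}\subseteq Y_J$, indexed by $i\notin J$ and $c\in[K]$. Each vertex of $Y_J$ is assigned, independently of the others, to $Q_{i,c}$ with probability $p_i$. Let $Q'$ be their union.

For each $(i,c)$, the enlargement from Step 2 gives a set $M\supseteq Q'\setminus Q_{i,c}$ such that $(Q_{i,c},M)$ has the law of $(N_i\cap Y_J,M_i)$. Hence

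$$\Phi_i(\varnothing,Y_J)\le\mathbb E\,u_{j+1}(Q_{i,c};Q'\setminus Q_{i,c}).$$

Sum over all $(i,c)$ and apply the induction hypothesis to this new family:

$$K\sum_{i\notin J}\Phi_i(\varnothing,Y_J)\le\beta\,\mathbb E\,\sigma_{j+1}(Q')\le\beta\,\sigma_j(P).\tag{9}$$

*Step 4: averaging over $J$.* Let $J$ be a uniformly random subset of $[m]$. The set $J\setminus\{i\}$ has the same law as its complement in $[m]\setminus\{i\}$. It is also independent of the event $i\notin J$. By subadditivity,

$$\Phi_i(\varnothing,Y_{[m]\setminus\{i\}})\le2\,\mathbb E_J\,\Phi_i(\varnothing,Y_{J\setminus\{i\}})=4\,\mathbb E_J\bigl[\mathbf 1_{\{i\notin J\}}\,\Phi_i(\varnothing,Y_J)\bigr].$$

By (9), the excess terms sum to at most $(4/K)\beta\,\sigma_j(P)$. Together with (5) and (7), this completes the induction. □

## 5. Seed selection algorithm

Apply Section 4 to the network of Lemma 1, with $D=2T$ and $K=8T$. Define

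$$u(v\mid S)=\begin{cases}\mathbb E_h\,u_0(\{v\};S),&v\notin S,\\0,&v\in S.\end{cases}$$

For any $O,S\subseteq V$, apply Lemma 6 with $P=O\setminus S$ and $A=S$. Splitting $P$ into single nodes by Lemma 5 and averaging over $h$ gives

$$\sigma(O,T)\le\sum_{o\in O}u(o\mid S)+(16T^2+2T+1)\,\sigma(S,T).\tag{10}$$

Since $(1+4/K)^D\le e$, Lemma 7 gives, for any list $s_1,\dots,s_k$,

$$\sum_{i=1}^k u\bigl(s_i\mid\{s_l:l\ne i\}\bigr)\le e\,\sigma(\{s_1,\dots,s_k\},T).\tag{11}$$

A node that is repeated in the list contributes zero to the left side.

**Algorithm 1.** Credit-Select$(G,k,T)$.

1. Set $\omega(v)=1$ for all $v\in V$.
2. For $r=1,\dots,kn^2$:
   - Draw $s_1,\dots,s_k$ independently from the distribution $\pi_r$ proportional to $\omega$.
   - Set $S_r=\{s_1,\dots,s_k\}$ and $S'_r=\{s_1,\dots,s_{k-1}\}$.
   - For each $v\notin S'_r$, draw the delays and simulate one priced cascade of $\{v\}$ against $S'_r$. Let $\hat u_r(v)$ be the number of last-layer vertices it obtains. Set $\hat u_r(v)=0$ for $v\in S'_r$.
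   - Multiply each $\omega(v)$ by $1+\hat u_r(v)/n$.
3. Return $S_r$ for a uniformly random $r$.

**Theorem 1.** *On every instance of the model in Section 3.2 with subadditive responses, Algorithm 1 runs in polynomial time and returns a set $S$ of at most $k$ seeds with*

$$\mathbb E\,\sigma(S,T)\ge\frac{\mathrm{OPT}}{25T^2}.$$

*In particular, this holds for the general linear threshold model with integer weights and tabulated subadditive threshold distribution functions, on acyclic graphs of depth at most $T$.*

**Proof.** Let $\bar u_r=\sum_v\pi_r(v)\hat u_r(v)$. Round $r$ multiplies the total weight by $1+\bar u_r/n$. We have $0\le\hat u_r(v)\le n$, and $y\ln2\le\ln(1+y)\le y$ on $[0,1]$. Comparing the final weight of any node $o$ with the total weight gives

$$\ln2\sum_r\hat u_r(o)\le n\ln n+\sum_r\bar u_r.\tag{12}$$

Given the earlier rounds and $S'_r$, the mean of $\hat u_r(v)$ is $u(v\mid S'_r)$. Given $\pi_r$, the nodes $s_1,\dots,s_k$ are independent and identically distributed. By symmetry and (11),

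$$\mathbb E\,\bar u_r=\mathbb E\,u(s_k\mid S'_r)\le\frac ek\,\mathbb E\,\sigma(S_r,T).$$

Put $Z=\sum_r\mathbb E\,\sigma(S_r,T)$. Every $S_r$ is nonempty, so $Z\ge kn^2\ge kn\ln n$. Sum (12) over an optimal set $O$ and take expectations:

$$\sum_r\sum_{o\in O}\mathbb E\,u(o\mid S'_r)\le\frac{kn\ln n+eZ}{\ln2}\le\frac{1+e}{\ln2}\,Z\le6Z.$$

Now sum (10) over the sets $S'_r$, using $\sigma(S'_r,T)\le\sigma(S_r,T)$. We obtain

$$kn^2\,\mathrm{OPT}\le(16T^2+2T+7)\,Z\le25T^2Z.$$

The output has expected spread $Z/(kn^2)$, which proves the guarantee.

For the running time, the algorithm performs at most $kn^3$ simulations. Each uses a network with $O(Tn)$ vertices and $O(T(n+|E|))$ edges. A value $p_v(b;x)$ takes $O(T(1+\max_vW_v))$ arithmetic operations to compute from the tables. All numbers have polynomial bit length. □

## 6. Hardness of approximation

Both reductions use *strictly layered* graphs, in which every edge goes from one layer to the next. All delays are 1, and responses do not depend on time.

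If the seeds lie in layer 0, a node in layer $j$ cannot be active before time $j$. Call it *on* if it is active at time $j$. The nodes that are on form a true cascade in the sense of Section 3.3. This is also the law of the final active set in the general linear threshold model, so both reductions apply to that model as well.

A *relay* is an OR node with one in-neighbor. Relays carry a signal forward by one layer without changing it.

### 6.1. Restricting the seeds

**Lemma 8.** *Let $H$ be a strictly layered instance with layers $0,\dots,T-1$ and $m$ nodes. Let $I$ be its layer 0, and let $k\le|I|$. For $S\subseteq I$, let $\varphi(S)$ be the expected fraction of the last layer that is on. One can construct in polynomial time a strictly layered instance of depth $T$, adding only OR responses, and a number $Z$ such that*

$$\max_{S\subseteq I,\,|S|\le k}\varphi(S)\ \le\ \frac{\mathrm{OPT}}Z\ \le\ \max_{S\subseteq I,\,|S|\le k}\varphi(S)+\frac2m.$$

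**Proof.** Take $m^2$ copies of $H$ that share only $I$. Give each last-layer node $m^2$ private relay followers. Let $Z\ge m^4$ be the total number of followers. Seeds $S\subseteq I$ activate $Z\varphi(S)$ followers by time $T$ in expectation, which gives the lower bound.

For an arbitrary seed set $S$, at most $k\le m$ copies contain a seed outside $I$, counting followers as part of their copy. These copies have at most $Z/m$ followers. The other copies contribute at most $Z\varphi(S\cap I)$ active followers in expectation. Finally, at most $m^3\le Z/m$ nodes are not followers. □

### 6.2. Case of subadditive responses

We use the following form of Label Cover hardness [12,13], with regularity obtained as in [14]. An instance is a biregular bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$. For every fixed $\delta>0$, there are constant alphabet sizes for which it is NP-hard to distinguish two cases:

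- Some labeling satisfies every edge.
- Every labeling satisfies at most a $\delta$ fraction of the edges.

The reduction uses the fact that rounding up is subadditive. By alternating averaging with rounding up, a network can gain one unit every two steps, provided that at least one of many input signals is strong.

**Theorem 2.** *For every fixed $T\ge18$, influence maximization with deadline $T$ and subadditive responses is NP-hard to approximate within a factor $T/6$. This holds on strictly layered graphs of depth $T$, with unit delays and time-independent responses.*

**Proof.** Put $R=\lfloor T/2\rfloor-1$ and $L=4R^2$. Take a Label Cover instance with $\delta=1/L^2$. Let $s=|\Sigma_B|$, let $d$ be the degree on side $B$, and set $k=|A|$ and $\eta=1/(4Rs)$.

*Construction.* Layer 0 is $A\times\Sigma_A$. For every edge $e=(a,b)$ and label $\lambda\in\Sigma_B$, layer 1 has an OR node $(e,\lambda)$. Its in-neighbors are the pairs $(a,\alpha)$ with $\pi_e(\alpha)=\lambda$. Relay these nodes through layer $2R-1$. Given seeds in layer 0, let $y_{b,\lambda}$ be the fraction of edges $e$ at $b$ for which $(e,\lambda)$ is on.

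A *pool* consists of $N$ nodes with identical in-edges and the subadditive response

$$F(y)=\min\{1,\lceil y/M\rceil/R\},\qquad M=2s^2Nd.$$

The constant $N$ is chosen below. The *input* of a pool is its load divided by $M$. Its *level* is $R$ times the fraction of its nodes that are on. A pool with input $\xi$ thus has mean level $\min\{R,\lceil\xi\rceil\}$.

Separately for each $b\in B$ and each $i=1,\dots,R$, create pools $P_{i,\lambda}$ in layer $2i$, one for each $\lambda\in\Sigma_B$. Also create a pool $Q_i$ in layer $2i+1$. Their inputs are

$$\operatorname{input}(P_{i,\lambda})=\Bigl(1-\frac1R\Bigr)\operatorname{level}(Q_{i-1})+y_{b,\lambda},$$

$$\operatorname{input}(Q_i)=\frac{1-2\eta}s\sum_\lambda\operatorname{level}(P_{i,\lambda}),$$

where $\operatorname{level}(Q_0)=0$. The three kinds of edges have the integer weights $2s^2d(R-1)$, $2s^2N$ and $d(2Rs-1)$, respectively. The pools $Q_R$ form the last layer. If $2R+1<T-1$, append one layer of relays.

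Call a pool *accurate* if its level is within $\eta$ of its mean given its input. By Hoeffding's inequality, a pool is inaccurate with probability at most $2\exp(-2N\eta^2/R^2)$. Choose $N\ge20R$, depending only on $T$, so that for each $b$ all its pools are accurate with probability at least $1-1/(10R)$.

*Completeness.* Seed the pairs $(a,\alpha)$ of a satisfying labeling. For each $b$, some $\lambda^*$ has $y_{b,\lambda^*}=1$. Suppose that the pools of $b$ are accurate. We show by induction that $Q_i$ has mean level at least $i$.

Given $\operatorname{level}(Q_{i-1})\ge i-1-\eta$, every $P_{i,\lambda}$ has input at least

$$i-1-\frac{i-1}R-\eta+y_{b,\lambda}\ >\ i-2+y_{b,\lambda}.$$

All these pools therefore have mean level at least $i-1$, and $P_{i,\lambda^*}$ has mean level at least $i$. Since levels are at most $R$, the input of $Q_i$ is at least

$$i-1+\frac1s-\eta-2\eta R\ >\ i-1.$$

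This completes the induction. Mean level $R$ means that every node of $Q_R$ is on. Hence $\varphi\ge0.9$.

*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and take any set of at most $k$ seeds in layer 0. At most a $1/L$ fraction of $A$ has more than $L$ seeded labels. By regularity, these vertices meet at most a $1/L$ fraction of the edges.

Give every other vertex of $A$ a uniformly random one of its seeded labels, and label any remaining vertices of $A$ arbitrarily. Give each $b$ a label maximizing $y_{b,\lambda}$. Let $\bar y$ be the average over $b$ of $\max_\lambda y_{b,\lambda}$. The expected fraction of satisfied edges is at least $(\bar y-1/L)/L$. Thus $\bar y\le2/L$.

By Markov's inequality, all but a $1/R$ fraction of the vertices $b$ have $\max_\lambda y_{b,\lambda}\le1/(2R)$. Fix such a $b$ and suppose that its pools are accurate. If $\operatorname{level}(Q_{i-1})\le1+\eta$, then every $P_{i,\lambda}$ has input at most

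$$\Bigl(1-\frac1R\Bigr)(1+\eta)+\frac1{2R}\le1.$$

These pools have level at most $1+\eta$, so $Q_i$ has input at most $(1-2\eta)(1+\eta)\le1$. By induction, $Q_R$ has mean level at most 1. Adding the exceptional vertices $b$ and the probability of inaccuracy gives

$$\varphi\le\frac1R+\frac1R+\frac1{10R}=\frac{2.1}R.$$

Apply Lemma 8, noting that $m\ge N\ge20R$. The two cases give $\mathrm{OPT}/Z\ge0.9$ and $\mathrm{OPT}/Z\le2.2/R$. Their ratio exceeds $0.4R\ge(T-3)/5\ge T/6$. □

Since $T$ can be any large constant, Theorem 2 also applies to diffusion without a deadline. The general linear threshold model with arbitrary subadditive threshold distribution functions is NP-hard to approximate within every constant, even on acyclic graphs.

### 6.3. Case of a non-subadditive response

We use Feige's theorem on Max-$k$-Cover [14]. It implies that it is NP-hard to distinguish instances in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $0.7$ fraction.

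**Theorem 3.** *Fix a response $F$ that is not subadditive. There are constants $c,c'>0$, depending on $F$, such that influence maximization with only $F$ and capped linear responses is NP-hard to approximate within $2^{cT}$ for every fixed $T\ge5$. It is also NP-hard to approximate within $n^{c'}$ with $T=O(\log n)$. Both statements hold on strictly layered graphs of depth $T$.*

**Proof.** Choose $a,b$ with $\gamma=F(a+b)-F(a)-F(b)>0$, and put

$$s=F(a)+F(b),\qquad\kappa=\frac{s+0.8\gamma}{s+0.9\gamma}<1,\qquad L=\Bigl\lfloor\frac{T-3}2\Bigr\rfloor,\qquad\eta=0.07\gamma\kappa^L.$$

Layer 0 contains the sets of a Max-$k$-Cover instance. Layer 1 has an OR node for each element, joined to the sets containing it. Layer 2 has $2N$ capped linear nodes, each on with probability $x_0$ equal to the covered fraction.

Now repeat the following two layers $L$ times.

1. Create $N$ nodes with response $F$. Each reads its own pair of nodes in the preceding layer, with weights $a$ and $b$.
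2. Create $2N$ capped linear nodes that read all these $F$-nodes. If a fraction $f$ of the $F$-nodes is on, each new node is on with probability $x_{i+1}=\min\{1,f/(s+0.9\gamma)\}$.

Append relays if needed to reach layer $T-1$.

Conditional on $x_i$, the next $F$-nodes are independent. Each is on with probability

$$s\,x_i(1-x_i)+F(a+b)\,x_i^2=s\,x_i+\gamma x_i^2.$$

By Hoeffding's inequality, we can choose $N=2^{O(T)}$ with $N\ge20\kappa^{-L}$ so that all $L$ fractions $f$ are within $\eta$ of their conditional means, except with probability $0.1\kappa^L$. Suppose that this event occurs.

If $x_i=1$, then $f\ge s+\gamma-\eta\ge s+0.9\gamma$, so $x_{i+1}=1$. If instead $x_i\le0.7\kappa^i$, then

$$f\le0.7\kappa^i(s+0.7\gamma)+\eta\le0.7\kappa^i(s+0.8\gamma),$$

so $x_{i+1}\le0.7\kappa^{i+1}$.

Thus a full cover gives $\varphi\ge0.9$, while in the other case every seed set in layer 0 gives $\varphi\le0.8\kappa^L$. After Lemma 8, the gap is at least $0.9/(0.9\kappa^L)=\kappa^{-L}$. Since $L\ge T/6$, this proves the first statement.

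If the covering instance has size $n_0$, the construction has size polynomial in $n_0$ and $2^T$. Taking $T=5+\lceil\log_2n_0\rceil$ proves the second statement. □

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\mathcal F$ be a class of responses containing all capped linear ones. Influence maximization in the model of Section 3.2 with responses from $\mathcal F$ has a randomized polynomial-time algorithm with approximation factor polynomial in $T$ if and only if every member of $\mathcal F$ is subadditive.*

**Proof.** Sufficiency is Theorem 1. For necessity, an algorithm with expected spread at least $\mathrm{OPT}/\alpha$ attains $\mathrm{OPT}/(2\alpha)$ with probability at least $1/(2\alpha)$. The spread of a nonempty set lies in $[1,n]$, so it can be estimated by simulation in polynomial time. Repetition therefore estimates OPT within $O(\alpha)$ with high probability. If $\alpha$ is polynomial in $T$ and $\mathcal F$ has a non-subadditive member, this contradicts Theorem 3 for a large fixed $T$. □

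## 7. Conclusion

For repeated activation with subadditive responses, the deadline governs how well seeds can be chosen. A factor $O(T^2)$ is achievable on every directed network, and a factor $\Omega(T)$ is unavoidable under standard complexity assumptions. In the presence of capped linear responses, any violation of subadditivity makes the loss exponential in $T$.

Two questions remain open. The first is the exact exponent of $T$, which we have placed between 1 and 2. The second concerns thresholds that are drawn once and kept throughout the campaign. Our hardness results apply to that model, but our algorithm covers it only on acyclic graphs, because the analysis of cyclic graphs uses a fresh decision at each step.
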